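# Selection of Mixed Copula Model From Ranks: The Price of Unknown Margins

Claude

*Autonomous unpublished manuscript*

Copula methods are easiest to analyze when the marginal distributions are known, which they seldom are. We determine what this knowledge is worth for iid data with continuous margins. The main setting is a class of copulas defined by a first-order smoothness condition. It contains all mixtures of Gaussian, Student, Clayton, Gumbel, and Frank copulas with parameters in suitable compact sets. Uniformly over this class, in fixed dimension, $T$ observations with unknown margins can reproduce $n$ observations with known margins in total variation if $n\log T/T\to0$. No procedure can do so if $n\log T/T\to\infty$. The threshold is attained by rearranging uniform random numbers according to the ranks. We also prove a dichotomy for every copula: the full rearranged sample is contiguous to an iid sample if a weighted Fisher information is finite, and is asymptotically singular to it otherwise. Within the class, exponential error bounds always transfer, up to a constant in the exponent and a polynomial factor. This yields a finite-sample oracle inequality for a penalized likelihood selector of mixed copulas. It allows unknown margins, any number of regular candidate families, unidentified parameters, and a misspecified model.

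KEY WORDS: Contiguity; Le Cam deficiency; Oracle inequality; Penalized likelihood; Semiparametric copula; Tail dependence.

## 1. INTRODUCTION

Mixed copulas are used in finance to describe returns that move together differently in falling and rising markets (Hu 2006). Cai and Wang (2014) proposed to choose the components by penalized likelihood. Their theory covers parametric margins, a fixed number of candidate families, and a correctly specified, identified model. They listed nonparametric margins and a growing number of candidates as open problems, and they studied misspecification by simulation.

With known margins, these would be problems of density estimation from iid data, for which there is a general theory of selection (Barron and Cover 1991; Wong and Shen 1995; Dalalyan and Sebbar 2018). With unknown margins one works with ranks. Ranks are dependent, and their relative error is largest in the tails, where the common copula densities are unbounded.

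The literature handles this difficulty one procedure at a time. Genest, Ghoudi, and Rivest (1995) treated pseudo-likelihood, and Autin, Le Pennec, and Tribouley (2010) treated wavelet estimators. Yang et al. (2022) and Fermanian and Poignard (2024) derived asymptotic properties of penalized estimators around an identified parameter. For mixtures of the standard families, Liu (2026) proved consistency of a rank-based pseudo-posterior without assuming identifiability, but with no rate. The information lost by not knowing the margins has been computed locally in finite-dimensional copula models (Klaassen and Wellner 1997; Hoff, Niu, and Wellner 2014). We know of no comparison between known and unknown margins that holds for all procedures over a nonparametric class.

This article gives such a comparison and makes three contributions. The first is a sharp threshold. Over a class $\mathcal C(K)$ that is closed under mixing, $T$ observations with unknown margins are worth on the order of $T/\log T$ observations with known margins. The lower bound applies to every procedure, whether or not it uses ranks. In the worst case, almost the whole logarithm is lost even in choosing between two given copulas.

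The second contribution concerns the device that attains the threshold. Rearranging simulated values according to given ranks goes back to Iman and Conover (1982). Segers, Sibuya, and Tsukahara (2017) noted that rearranged uniform variables resemble a sample from the copula, and they studied one randomly chosen point of that sample. We study the joint law of all the points. We give a necessary and sufficient condition for contiguity to an iid sample, and an inequality that replaces contiguity throughout $\mathcal C(K)$.

The third contribution is an oracle inequality and a selection guarantee for mixed copulas with unknown margins. The number of candidate families enters only through its logarithm.

Section 2 reviews mixed copulas and defines the comparison. Section 3 describes the procedures, and Section 4 states the results. Section 5 treats the standard families, and Section 6 concludes. The assumptions are verified in Appendix A and the theorems are proved in Appendix B.

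## 2. A REVIEW OF MIXED COPULA AND DEFICIENCY

Let $\mathbf X_1,\dots,\mathbf X_T$, $T\ge2$, be iid in $\mathbb R^p$, $p\ge2$, with continuous margins $F_1,\dots,F_p$ and copula $C$. Knowing the margins amounts to observing the vectors $\mathbf U_t=(F_j(X_{tj}))_{j\le p}$, which have law $C$. Given $s$ candidate families of copula densities $\{c_k(\cdot;\theta):\theta\in\Theta_k\}$, a mixed copula with $m$ components has density

$$g(\mathbf u)=\sum_{i=1}^m\lambda_i\,c_{k_i}(\mathbf u;\theta_i),\qquad \lambda_i>0,\quad\sum_{i=1}^m\lambda_i=1,\quad m\le T. \tag{1}$$

A family may occur more than once. We call the multiset $\{k_1,\dots,k_m\}$ the *list* of the mixture.

Write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let KL denote Kullback–Leibler divergence. Recall that

$$\mathrm{TV}^2\le H^2\le \mathrm{KL}(\mu,\nu)\le\log\int (d\mu)^2/d\nu,$$

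and that $H^2$ is subadditive over products.

A *simulator* is a randomized map from $(\mathbf X_1,\dots,\mathbf X_T)$ to $n$ points of $[0,1]^p$. For a class $\mathcal C$ of copulas, the deficiency of Le Cam (1964) is

$$\delta(T,n;\mathcal C)=\inf_{\text{simulators}}\ \sup_{C\in\mathcal C}\ \sup_{F_1,\dots,F_p}\mathrm{TV}(\text{law of the output},\,C^{\otimes n}). \tag{2}$$

Any test, estimator, or confidence set based on $n$ observations with known margins can thus be imitated with unknown margins. The probability of every event changes by essentially at most $\delta$.

## 3. COPULA SELECTION VIA A REARRANGED SAMPLE

### 3.1 Rearrangement

Fix $n\le T$ and put $N=n+\lfloor(T-n)/p\rfloor$, so that $T/p\le N\le T$. Choose disjoint sets $G_1,\dots,G_p\subset\{n+1,\dots,T\}$, each of size $N-n$. For each coordinate $j$, independently:

1. For $t\le n$, let $R_{tj}$ be the rank of $X_{tj}$ among the $N$ values $\{X_{ij}:i\le n\text{ or }i\in G_j\}$.
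2. Draw $N$ independent uniform variables, and let $U^*_{tj}$ be the $R_{tj}$th smallest of them.

Let $Q_{T,n}$ be the law of $(\mathbf U_1^*,\dots,\mathbf U_n^*)$. It depends on $C$ but not on the margins. When $n=T$, the $R_{tj}$ are the ordinary ranks, and we write $Q_T$.

### 3.2 Penalized Likelihood

Take $n=T$. Let $\hat g$, with $\hat m$ components, be any measurable choice of a mixture (1) that comes within 1 of the supremum of

$$\sum_{t=1}^T\log g(\mathbf U_t^*)-\gamma\, m. \tag{3}$$

The penalty counts components, in place of the SCAD penalty on the weights used by Cai and Wang (2014).

## 4. STATISTICAL PROPERTIES

### 4.1 Notations and Assumptions

Let $\ell(u)=\log\{u/(1-u)\}$. Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. Fixing the $j$th argument of a copula density $c$ at $u$ gives the conditional density $c^{(j)}_u$ of the other coordinates.

**Definition 1.** For $K\ge1$, the class $\mathcal C(K)$ consists of the copulas with a positive density such that every $c_u^{(j)}$ integrates to one and

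$$\log\int\frac{c_u^{(j)}(\mathbf y)^2}{c_{u'}^{(j)}(\mathbf y)}\,d\mathbf y\le K\,\psi\{\ell(u)-\ell(u')\},\qquad j\le p,\quad u,u'\in(0,1). \tag{4}$$

**Remark 1.** Condition (4) is an integrated form of the bound $K/\{u(1-u)\}^2$ on the Fisher information of $u\mapsto c_u^{(j)}$. It allows unbounded densities and tail dependence. All copulas have the same margins, so the conditional density of a mixture is the same mixture of the conditional densities. Since $(x,y)\mapsto x^2/y$ is convex, $\mathcal C(K)$ is closed under mixing, with no change in $K$.

**Definition 2.** If $C$ has a density with $\sqrt c\in W^{1,2}_{\rm loc}((0,1)^p)$, put

$$\mathcal I(C)=\sum_{j=1}^p\int u_j(1-u_j)(\partial_j\sqrt c)^2\,d\mathbf u .$$

For every other copula, put $\mathcal I(C)=\infty$.

The following assumptions are used only in Theorem 5. They concern the candidates, not the true copula.

(A1) Every $c_k(\cdot;\theta)$ belongs to $\mathcal C(K)$.

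(A2) For some $q\ge0$ and each $k$, there are at most $T^q$ functions, each with integral at most $1+1/T$, such that every $c_k(\cdot;\theta)$ lies below one of them.

### 4.2 Large Sample Theory

We begin with the comparison of sample sizes.

**Theorem 1.** For every $C\in\mathcal C(K)$ and $n\le T$,

$$H^2(Q_{T,n},C^{\otimes n})\le 4p^3K\,\frac{n(2+\log T)}{T}.$$

**Theorem 2.** Fix $p\ge2$ and $K\ge1$, and let $T\to\infty$.

(a) The deficiency satisfies

$$\delta\{T,n;\mathcal C(K)\}\to\begin{cases}0&\text{if } n\log T/T\to0,\\ 1&\text{if } n\log T/T\to\infty.\end{cases}$$

(b) There are an absolute constant $a>0$ and copulas $C_T^+,C_T^-\in\mathcal C(1)$ with

$$H^2(C_T^+,C_T^-)\ge\frac{a\log T}{T\log\log T}$$

for large $T$ and with the following property. Every test between them based on $\mathbf X_1,\dots,\mathbf X_T$ has, for some continuous margins, error probabilities that sum to at least $1-o(1)$.

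**Remark 2.** With known margins, the likelihood ratio test separates the pair in (b) from $n$ observations once $n\log T/(T\log\log T)\to\infty$. Unknown margins can therefore multiply the sample size needed to choose between two copulas by a factor of order $\log T/\log\log T$. Both lower bounds concern the worst case in $\mathcal C(K)$. They do not assert such a loss in a fixed parametric family.

We next keep all $T$ observations.

**Theorem 3.** Let $C$ be any copula.

(a) If $\mathcal I(C)<\infty$, then $Q_T$ and $C^{\otimes T}$ are mutually contiguous.

(b) If $\mathcal I(C)=\infty$, then $\mathrm{TV}(Q_T,C^{\otimes T})\to1$.

In case (a), every consistency statement and every rate in probability that holds at $C$ with known margins also holds for the same procedure applied to $\mathbf U^*$. Gaussian and tail-dependent copulas fall under case (b); see Example 2. The next theorem covers them.

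**Theorem 4.** Put $b=(1+768K)^{-p}$ and $n=T$.

(a) If $C\in\mathcal C(K)$, then every event $E$ satisfies
$$Q_T(E)\le 9T^4\{C^{\otimes T}(E)\}^b.$$

(b) Let $C_0\in\mathcal C(K)$, and let $Z$ be a statistic with $C_0^{\otimes T}(Z>x)\le e^{-x}$ for all $x\ge0$. Then, for an arbitrary true copula $C$,
$$E\,Z(\mathbf U_1^*,\dots,\mathbf U_T^*)\le\frac2b\{T\,\mathrm{KL}(C,C_0)+\log(10T^4)\}.$$

The logarithm in (b) is no larger in order than the usual cost of selecting a model. This gives our result on mixed copulas.

**Theorem 5.** Assume (A1) and (A2). Put $\Lambda=4+\log(sT^{q+1})$ and let $\gamma\ge4\Lambda$ in (3).

(a) For every true copula $C$ and all continuous margins,

$$E\Big\{H^2(C,\hat g)+\frac{\gamma\hat m}{T}\Big\}\le\frac{24}{b}\,\inf_{r,\,g}\Big\{\mathrm{KL}(C,g)+\frac{\gamma r}{T}\Big\},$$

where $g$ ranges over the mixtures (1) with $r$ components.

(b) Suppose that $C$ is a mixture (1) with $r$ components. Let $\Delta$ be its Hellinger distance from the set of mixtures with at most $r$ components and a different list. If $\gamma>(2r+2+11/b)\Lambda$ and $T\Delta^2\ge4\gamma r$, then $\hat g$ has the true list with probability at least $1-9/T$.

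**Remark 3.** Fix $p$, $K$, and $q$, and take $\gamma=4\Lambda$. Part (a) gives the rate $r\log(sT)/T$ for a mixture with $r$ components, which is the order of the standard bound with known margins. It needs no identifiability, no nonsingular information matrix, and no lower bound on the weights. By Theorem 2(b), a remainder of order $1/T$ is impossible even for two fully specified candidates. The constant $b$ has not been optimized and is too small to guide the choice of $\gamma$ in practice.

## 5. EXAMPLES

**Example 1.** The standard families satisfy the assumptions.

**Proposition 1.** Fix $p$. Each of the following families satisfies (A1) and (A2), with $K$ and $q$ independent of $T$:

- Gaussian copulas, and Student copulas with fixed degrees of freedom, over a compact set of nonsingular correlation matrices;
- Clayton and Frank copulas over a compact interval in $(0,\infty)$;
- Gumbel copulas over a compact interval in $(1,\infty)$.

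The same holds after reflecting any coordinates, and so for the survival copulas.

By Remark 1, all mixtures of these copulas lie in a single class $\mathcal C(K)$.

**Example 2.** Let $p=2$. A Frank density is smooth and positive on the closed square, so $\mathcal I<\infty$. For a Gaussian copula with correlation in $(-1,1)\setminus\{0\}$, $\mathcal I$ is a positive multiple of $\int\Phi(1-\Phi)/\Phi'\,dz=\infty$.

Tail dependence also forces $\mathcal I=\infty$. Suppose $\mathcal I<\infty$ and fix $t>1$. By the Cauchy–Schwarz inequality, as $u\to0$,

$$H^2(c^{(1)}_u,c^{(1)}_{tu})\le\{\ell(tu)-\ell(u)\}\int_u^{tu}\!\!\int_0^1 x(1-x)(\partial_1\sqrt c)^2\,dy\,dx\to0 .$$

Hence $C(u,u)/u=C(tu,u)/(tu)+o(1)\le1/t+o(1)$, and the lower tail coefficient is zero. The upper tail is treated in the same way.

**Example 3.** Take the four candidates of Cai and Wang (2014), namely Gaussian, Clayton, Gumbel, and Frank, with parameter sets as in Proposition 1. Liu (2026, Theorem 2) proved that any finitely many distinct members of these families are linearly independent. By compactness, $\Delta>0$ for every fixed mixture with distinct components. With $\gamma=(\log T)^2$, Theorem 5(b) recovers its list with probability at least $1-9/T$ for all large $T$, whatever the continuous margins.

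## 6. CONCLUSION

Over $\mathcal C(K)$, unknown margins cost a factor of order $\log T$ in sample size if every procedure is to be imitated. For a procedure with exponential error bounds, they cost a constant factor and an additive logarithm, and model selection absorbs the latter. Our results assume independent observations, so the time series problem raised by Cai and Wang (2014) is not addressed. It also remains to improve the dependence of $b$ on $p$ and to maximize (3) efficiently when $s$ is large.

## APPENDIX A: VERIFICATION OF THE ASSUMPTIONS

In both appendices, $A$ denotes a constant that may change from line to line.

**Proof of Proposition 1.** Reflection changes the sign of $\ell$ and preserves both assumptions.

*Assumption (A1).* Suppose that $|u_j(1-u_j)\partial_j\log c|\le B$ for all $j$, with $B\ge1$. Put $x=B|\ell(u)-\ell(u')|$. The ratio $Y=c_u^{(j)}/c_{u'}^{(j)}$ lies in $[e^{-x},e^x]$ and has mean 1 under $c^{(j)}_{u'}$. From $E(e^x-Y)(Y-e^{-x})\ge0$ we get
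$$EY^2\le2\cosh x-1\le\min(e^{x^2},e^x).$$
So (4) holds with $K=B^2$. We check this derivative bound for four of the families. Write $x_j=-\log u_j$.

For Clayton, $c\propto S^{-p-1/\theta}\prod_ju_j^{-\theta-1}$ with $S=\sum_j u_j^{-\theta}-p+1\ge u_j^{-\theta}$. Hence $|u_j\partial_j\log c|\le1+p\theta$.

For Frank,
$$c=\Big(\frac{\theta}{1-e^{-\theta}}\Big)^{p-1}e^{-\theta\sum_j u_j}\sum_{k\ge1}k^{p-1}z^{k-1},\qquad z=\frac{\prod_j(1-e^{-\theta u_j})}{(1-e^{-\theta})^{p-1}}\le1-e^{-\theta}.$$
This is positive and smooth in $(\theta,\mathbf u)$ up to the boundary of the cube.

For Gumbel, put $S=\sum_j x_j^\theta$ and $z=S^{1/\theta}$. Then $c=e^{-z}P(z)S^{-p}\prod_j(\theta x_j^{\theta-1}/u_j)$, where $P$ is a combination of $z,\dots,z^p$ with positive coefficients that are smooth in $\theta>1$. This follows by induction from
$$-\frac{d}{dS}\big(e^{-z}z^kS^{-i}\big)=e^{-z}S^{-i-1}\{z^{k+1}/\theta+(i-k/\theta)z^k\}.$$
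We have $0\le\partial z/\partial x_j\le1$, $0\le P'/P\le p/x_j$, and $x_j^{\theta-1}/S\le1/x_j$. Thus $|\partial\log c/\partial x_j|\le1+A/x_j$. Multiplying by $1-u_j\le\min(1,x_j)$ gives the bound.

For Student, let $z_j$ be the marginal quantile of $u_j$. Then $|\partial\log c/\partial z_j|\le A/(1+|z_j|)$ and $dz_j/d\ell(u_j)\le A(1+|z_j|)$.

For a Gaussian copula with correlation matrix $\Sigma$, we check (4) directly. Its left side equals $\{(\Sigma^{-1})_{jj}-1\}(z-z')^2$, where $z=\Phi^{-1}(u)$ and $z'=\Phi^{-1}(u')$. Mills' ratio gives $d\ell/dz\ge(1+|z|)/A$. Hence $A|\ell(u)-\ell(u')|\ge\max\{|z-z'|,(z-z')^2/4\}$, which implies (4).

*Assumption (A2).* For the three Archimedean families, the formulas above give $|\partial_\theta\log c|\le A\{1+\sum_j(x_j+|\log x_j|)\}$. The margins are uniform, so $\int|\partial_\theta c|\le A$. Cut the parameter interval into pieces $[\theta,\theta']$ of length at most $1/(AT)$, and use the functions $c(\cdot;\theta)+\int_\theta^{\theta'}|\partial_\vartheta c|\,d\vartheta$.

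For the elliptical families, put $\eta=1/(4pT)$. If $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$, the elliptical densities satisfy
$$f_{\Sigma'}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{p/2}f_{(1+\eta)\Sigma}\le(1+1/T)f_{(1+\eta)\Sigma}.$$
A net of polynomially many matrices $\Sigma$ suffices. Transforming by the fixed margins completes the proof. □

## APPENDIX B: PROOFS OF THEOREMS

Write $P=C^{\otimes n}$. Let $\Pi_j$ be the Markov kernel that applies Section 3.1 to column $j$ only, with $N-n$ fresh uniform variables as the reference values. The sets $G_j$ are disjoint, so
$$Q_{T,n}=P\Pi_1\cdots\Pi_p.$$

To describe one step, let $\xi_1,\dots,\xi_N$ be iid uniform. Let $\xi_1^*,\dots,\xi_N^*$ be an independent uniform sample, rearranged to have the same ranks. Ranks are independent of order statistics, so $(\xi,\xi^*)$ and $(\xi^*,\xi)$ have the same law. Define the random product measures
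$$\mu=\bigotimes_{t\le n}\mu_t,\qquad\nu=\bigotimes_{t\le n}\nu_t,\qquad\mu_t=c^{(j)}_{\xi_t},\qquad\nu_t=c^{(j)}_{\xi_t^*}.$$
For a function $0\le\varphi\le1$ of the array, let $\varphi^*$ be $\varphi$ with column $j$ fixed at $(\xi_t^*)_{t\le n}$. Then

$$P\Pi_j\varphi=E\,\mu(\varphi^*),\qquad P\varphi=E\,\nu(\varphi^*). \tag{B.1}$$

Put $D_t=\ell(\xi_t)-\ell(\xi_t^*)$ and $W=\sum_{t\le N}\psi(D_t)$. The quadratic-linear cost $\psi$ is suggested by the transport inequality of Talagrand (1996). For related estimates on order statistics, see Bobkov and Ledoux (2019).

**Lemma B.1.** We have $E D_1^2\le4(2+\log N)/N$ and $Ee^{W/768}\le3N^2$.

*Proof.* The logit of the $k$th order statistic is a difference of logarithms of independent gamma variables. Its variance is $v_k+v_{N+1-k}$, where $v_k=\sum_{i\ge k}i^{-2}$. Hence
$$N\,ED_1^2=4\sum_{k\le N}v_k=4\sum_{i\ge1}\frac{\min(i,N)}{i^2}\le4(2+\log N).$$

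The function $\psi$ is convex, and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. Hence $W\le2W^++2W^-$, where $W^+$ and $W^-$ are defined with $-\log(1-u)$ and $-\log u$ in place of $\ell$. These two variables have the same law, so $Ee^{W/768}\le Ee^{W^+/192}$.

By Rényi's representation of exponential order statistics, $W^+$ has the law of $\sum_{k\le N}\psi(\sum_{i=k}^N\eta_i/i)$, where the $\eta_i$ are iid standard Laplace variables. Split the indices into blocks $2^l\le i<2^{l+1}$. Let $Y_l$ be the largest absolute partial sum of $\eta_i/i$ in block $l$, summing from its right end. The $Y_l$ are independent. Convexity with weights $\frac14(\frac34)^{l-m}$ gives
$$W^+\le\sum_m2^m\psi\Big(\sum_{l\ge m}Y_l\Big)\le\sum_m2^m\sum_{l\ge m}4(4/3)^{l-m}\psi(Y_l)\le12\sum_l2^l\psi(Y_l).$$

For $|y|\le1/2$ we have $Ee^{y\eta_i}\le e^{2y^2}$. Doob's inequality with exponent $2^l\min(x,1)/4$ gives $\Pr(Y_l>x)\le2\exp\{-2^l\psi(x)/8\}$. Hence $E\exp\{2^l\psi(Y_l)/16\}\le3$. There are at most $1+\log_2N$ blocks, so $Ee^{W^+/192}\le3N^2$. □

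**Proof of Theorem 1.** By (B.1), data processing, subadditivity, and (4),
$$H^2(P\Pi_j,P)\le E\,H^2(\mu,\nu)\le nK\,ED_1^2\le4pKn(2+\log T)/T.$$
Data processing also gives $H(P\Pi_j\cdots\Pi_p,\,P\Pi_{j+1}\cdots\Pi_p)\le H(P\Pi_j,P)$. Sum over $j$ and square. □

The next lemma reduces lower bounds to rank procedures. The use of Ramsey's theorem to obtain order invariance is due to Yao (1981) and Moran, Snir, and Manber (1985).

**Lemma B.2.** Fix $T$, finitely many copulas $C_\sigma$ with densities, a randomized procedure, and sets $\mathcal A_\sigma$ of outputs. For every $\epsilon>0$, there are continuous margins and a randomized procedure using only ranks with the following property. Under each $C_\sigma$ with these margins, the probabilities that the two procedures give an output in $\mathcal A_\sigma$ differ by at most $4\epsilon$.

*Proof.* Let $\mathbf a=(a_1,\dots,a_p)$ be a tuple of $T$-element sets of positive integers, and let $\mathbf r$ be an array of ranks. Form an artificial sample whose $(t,j)$ entry is the $r_{tj}$th smallest element of $a_j$ plus an independent uniform variable. Let $f_\sigma(\mathbf a,\mathbf r)$ be the probability that the procedure maps this sample into $\mathcal A_\sigma$.

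Color $\mathbf a$ by the vector $(\lfloor f_\sigma(\mathbf a,\mathbf r)/\epsilon\rfloor)_{\sigma,\mathbf r}$. There are finitely many colors. By the product Ramsey theorem (Graham, Rothschild, and Spencer 1990), for every $B$ there are $B$-element sets $\mathcal H_1,\dots,\mathcal H_p$ such that all tuples with $a_j\subset\mathcal H_j$ have the same color. Fix one such tuple $\mathbf a^0$. The rank procedure applies the original procedure to the artificial sample built from $\mathbf a^0$ and the observed ranks.

Let $F_j$ be uniform on $\mathcal H_j+[0,1)$. Replace each copula density by its averages over the $B^p$ grid cubes. For large $B$, this changes the law of the sample by at most $\epsilon$ in total variation. The fractional parts of the data are now iid uniform and independent of the integer parts. The integer parts have a tie in some column with probability at most $pT^2/B\le\epsilon$. Given integer parts without ties, the two conditional probabilities differ by at most $\epsilon$, because the colors agree. Undoing the averaging for both procedures gives the bound $4\epsilon$. □

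**Proof of Theorem 2.** The first limit in (a) follows from Theorem 1. For the lower bounds, we place an oscillation on each of about $\log T$ scales in the tail, at a frequency slightly too high for ranks to locate.

*Step 1: The copulas.* Let $k$ range over the integers with $T^{1/16}\le4^k\le T^{1/8}$. Their number $L$ is of order $\log T$. For a positive integer $\omega$ to be chosen, put
$$I_k=[4^k,2\cdot4^k],\qquad\varepsilon_k=\frac{2^{-k}}{4\pi\omega},\qquad\alpha_k(x)=\varepsilon_k\sin(2\pi\omega x/2^k)\,1\{x\in I_k\}.$$
The interval $I_k$ consists of whole periods. Thus $\alpha_k$ is continuous, $\int\alpha_k=0$, $\int\alpha_k^2=1/(32\pi^2\omega^2)$, and $|x\alpha_k'(x)|\le1$.

Let $M=\lceil T^{1/3}\rceil$, $m(v)=\lceil Mv\rceil$, and $w(v)=\sin(2\pi Mv)$. For an array of signs $\sigma=(\sigma_{k,m})$, define
$$c_\sigma(\mathbf u)=1+\sum_k\alpha_k(Tu_1)\,\sigma_{k,m(u_2)}\,w(u_2).$$
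This is a copula density with values in $[1/2,3/2]$, and

$$\int(c_\sigma-1)^2=\frac{L}{64\pi^2\omega^2T}. \tag{B.2}$$

The left side of (4) is at most $2\int(c^{(j)}_u-c^{(j)}_{u'})^2$. With $D=\ell(u)-\ell(u')$, this is at most $\min(D^2,1)$ for $j=1$, at most $(M^2L/T)\min(D^2,1)$ for $j=2$, and zero for $j\ge3$. So $C_\sigma\in\mathcal C(1)$ for large $T$.

*Step 2: A simpler experiment.* Let $J=\lceil T^{1/7}\rceil$, and let $S_1<S_2<\cdots$ be the arrival times of a unit Poisson process. Given these, let $V_1,\dots,V_J$ be independent with densities

$$1+\sum_k\alpha_k(S_i)\,\sigma_{k,m(v)}\,w(v). \tag{B.3}$$

We claim that the ranks under $C_\sigma$ can be generated from $\mathbf V=(V_1,\dots,V_J)$ without knowing $\sigma$, up to a uniform $o(1)$ in total variation.

Sort the sample by its first coordinate, and let $O_i$ be $T$ times the $i$th smallest value of that coordinate. Given the $O_i$, the second coordinates are independent with densities (B.3), with $O_i$ in place of $S_i$. The ranks are determined by these second coordinates, an independent uniform relabeling, and the independent coordinates $3,\dots,p$.

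On the ordered cone, $(O_1,\dots,O_J)$ has density $\{T!/((T-J)!\,T^J)\}(1-x_J/T)^{T-J}$, while $(S_1,\dots,S_J)$ has density $e^{-x_J}$. Since $J^2/T\to0$, their ratio tends to 1 uniformly on $x_J\le2J$. Also $\Pr(2T^{1/8}<S_J\le2J)\to1$. When $O_J>2T^{1/8}$, all later second coordinates are uniform. This proves the claim.

By this claim and Lemma B.2, it suffices to consider procedures based on $\mathbf V$.

*Step 3: Proof of (a).* The deficiency is nondecreasing in $n$, so assume $n\le T$. Let $\omega\to\infty$ so slowly that $\kappa=nL/(64\pi^2\omega^2T)\to\infty$. For an array $\mathbf z$ of $n$ points, put
$$Z_\sigma(\mathbf z)=\sum_{t\le n}\{c_\sigma(\mathbf z_t)-1\},\qquad e_k=\varepsilon_k^2\,\#\{t:Tz_{t1}\in I_k\}.$$
Let $\eta=(1/L+1/\kappa)^{1/2}$. Let $\mathcal G$ be the set of arrays for which

- the points with $Tz_{t1}\in\bigcup_kI_k$ have distinct values of $m(z_{t2})$;
- $\sum_ke_k\le5\kappa$ and $\sum_ke_k^2\le\eta\kappa^2$.

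Put $\mathcal A_\sigma=\mathcal G\cap\{Z_\sigma\ge\kappa/2\}$.

Under $C_\sigma^{\otimes n}$, $Z_\sigma$ has mean $\kappa$ and variance at most $3\kappa/2$. The expected number of pairs that violate the first condition is $O(T^{1/4}/M)=o(1)$. The sum $\sum_k e_k$ has mean $4\kappa$ and variance at most $4\kappa$, and $E\sum_k e_k^2\le16\kappa^2/L+4\kappa$. Therefore

$$\min_\sigma C_\sigma^{\otimes n}(\mathcal A_\sigma)\to1. \tag{B.4}$$

Now draw the signs independently and uniformly. Let $\mathcal E$ be the event that $m(V_1),\dots,m(V_J)$ are distinct. On $\mathcal E$, the factors (B.3) involve disjoint sets of signs, so their product averages to 1 over $\sigma$. Hence $\Pr(\mathcal E)\ge1-J^2/M\to1$. For the same reason, on $\mathcal E$ and for $m\ne m'$,
$$E(\sigma_{k,m}\sigma_{k',m'}\mid\mathbf V)=E\{\alpha_k(S_i)\alpha_{k'}(S_{i'})\}\,w(V_i)\,w(V_{i'})$$
if $m=m(V_i)$ and $m'=m(V_{i'})$ for some $i,i'$. The left side is zero if there are no such indices. Its absolute value is thus at most $\varepsilon_k\varepsilon_{k'}$.

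For $k<k'$ the bound improves to $\varepsilon_k\varepsilon_{k'}/\omega$. Indeed, the product vanishes unless $i<i'$ and $S_i\le4^{k'}/2$. Given such an $S_i$, the variable $S_{i'}$ has a shifted gamma density. It is unimodal, and $e^{-y}y^l/l!\le y^{-1/2}$ for all $l$, so its variation on $I_{k'}$ is at most $2\sqrt2\cdot2^{-k'}$. The primitive of $\alpha_{k'}$ vanishes at both ends of $I_{k'}$ and is bounded by $\varepsilon_{k'}2^{k'}/(\pi\omega)$. Integration by parts gives $|E\{\alpha_{k'}(S_{i'})\mid S_i\}|\le\varepsilon_{k'}/\omega$.

Expanding the square, we obtain on $\mathcal E$, for every $\mathbf z\in\mathcal G$,
$$E\{Z_\sigma(\mathbf z)^2\mid\mathbf V\}\le\sum_ke_k+\sum_ke_k^2+\frac1\omega\Big(\sum_ke_k\Big)^2\le5\kappa+\eta\kappa^2+\frac{25\kappa^2}{\omega}=o(\kappa^2).$$
A simulator's output is independent of $\sigma$ given $\mathbf V$. By Markov's inequality, it lies in $\mathcal A_\sigma$ with probability $o(1)$, on average over $\sigma$ and uniformly over simulators. Together with (B.4), this proves (a).

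*Step 4: Proof of (b).* Let $C_T^\pm$ correspond to $\sigma\equiv\pm1$, with $\omega=\lceil(\log L)^{1/2}\rceil$. Their squared Hellinger distance is at least (B.2), which has the required order. Put $\alpha=\sum_k\alpha_k$. We construct Poisson arrival sequences $S$ and $S'$ such that

$$\sum_i\{\alpha(S_i)+\alpha(S_i')\}^2\to0\quad\text{in probability}. \tag{B.5}$$

The sum bounds the squared Hellinger distance between the products of the densities $1+\alpha(S_i)w$ and $1-\alpha(S_i')w$. So (B.5) implies that the total variation distance between the two laws of $\mathbf V$ tends to zero, which proves (b).

Call the indices in $(\frac58 4^k,\frac78 4^k]$ gap $k$. The spacings in this gap sum to a gamma variable with shape $4^{k-1}$, and $4^{k-1}\ge\omega^2$ for large $T$. Reduce this variable modulo the period $d_k=2^k/\omega$. Its $l$th Fourier coefficient has squared modulus
$$(1+\pi^2\omega^2l^2/4^{k-1})^{-4^{k-1}}\le(1+\pi^2l^2)^{-\omega^2}.$$
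By Parseval's identity, its law is within $\pi^{-\omega^2}$ of uniform in total variation.

Use identical spacings for $S$ and $S'$ outside the gaps. Within gap $k$, given the past, couple the two vectors of iid exponential spacings so that $S'-S\equiv d_k/2\pmod{d_k}$ at the end of the gap. This can be done with probability at least $1-2\pi^{-\omega^2}$. All the couplings succeed with probability at least $1-2L^{1-\log\pi}\to1$.

With probability tending to one, $|S_i-i|$ and $|S_i'-i|$ are also at most $i^{2/3}$ for all $i\ge T^{1/16}/2$. Then an index $i$ with $S_i$ or $S_i'$ in $I_k$ lies after gap $k$ and before any later gap. If both points are in $I_k$, then $\alpha(S_i')=-\alpha(S_i)$. Exactly one is in $I_k$ for only $O(4^{2k/3})$ indices. The sum in (B.5) is therefore $O(\sum_k4^{-k/3})=o(1)$. □

**Proof of Theorem 3.** Here $n=N=T$.

*Part (a).* We use a truncation of the kind in Oosterhoff and van Zwet (1979). Since $E(\xi_1^*\mid\xi_1)=\{1+(T-1)\xi_1\}/(T+1)$, symmetry gives

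$$T\,E\big[|\xi_1-\xi_1^*|\,1\{x\text{ lies between }\xi_1,\xi_1^*\}\big]=2T\,E[(\xi_1-\xi_1^*)1\{\xi_1>x\}]\le2x(1-x). \tag{B.6}$$

Let $f\ge0$ be locally absolutely continuous with $\int x(1-x)f'^2<\infty$. We have $\{f(u)-f(u')\}^2\le|u-u'|\,|\int_u^{u'}f'^2|$, so (B.6) yields

$$T\,E\{f(\xi_1)-f(\xi_1^*)\}^2\le2\int x(1-x)f'(x)^2\,dx. \tag{B.7}$$

Moreover,

$$T\,E\big[\{f(\xi_1)-f(\xi_1^*)\}^2\,1\{f(\xi_1)>2f(\xi_1^*)\}\big]\to0. \tag{B.8}$$

To see this, insert the indicator in the left side of (B.6). If $f(x)>0$, continuity forces $|\xi_1-\xi_1^*|$ to exceed a positive constant, an event of exponentially small probability. On $\{f=0\}$ we have $f'=0$ almost everywhere. Dominated convergence gives (B.8).

Apply (B.7) and (B.8) to $\sqrt c$ on almost every line in direction $j$. Integrate over the lines, using (B.7) for domination. With $B_t=\{\mu_t\le4\nu_t\}$, and since $\mu_t\le4(\sqrt{\mu_t}-\sqrt{\nu_t})^2$ off $B_t$, we obtain
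$$E\sum_tH^2(\mu_t,\nu_t)\le2\mathcal I(C),\qquad E\sum_t\mu_t(B_t^c)\to0 .$$

On $B_t$ we have $(\mu_t-\nu_t)^2/\nu_t\le9(\sqrt{\mu_t}-\sqrt{\nu_t})^2$. Also $\mu_t(B_t)\le\nu_t(B_t)$. Hence $\int_{B_t}\mu_t^2/\nu_t\le1+9H^2(\mu_t,\nu_t)$. By the Cauchy–Schwarz inequality,
$$\mu(\varphi^*)\le\sum_t\mu_t(B_t^c)+\Big[\exp\Big\{9\sum_tH^2(\mu_t,\nu_t)\Big\}\,\nu(\varphi^*)\Big]^{1/2}.$$

Let $0\le\varphi_T\le1$. By (B.1) and bounded convergence, $P\varphi_T\to0$ implies $P\Pi_j\varphi_T\to0$. The estimates are symmetric in $\mu$ and $\nu$, so the converse holds too. Applying this equivalence to $\Pi_{j+1}\cdots\Pi_p\varphi_T$ for each $j$ proves (a).

*Part (b).* For a polynomial $f$, let $\mathbb G_Tf=T^{-1/2}\sum_t\{f(\mathbf U_t)-\int f\,dC\}$. Define $\mathbb G_T^*f$ in the same way from $\mathbf U^*$. Let $\mathbb B_j$ and $\mathbb B_j'$ be the uniform empirical processes of column $j$ and of its auxiliary sample. Equality of ranks gives
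$$\sqrt T(U_{tj}^*-U_{tj})=\mathbb B_j(U_{tj})-\mathbb B_j'(U_{tj}^*).$$
These processes are bounded in probability and asymptotically equicontinuous. Taylor expansion, approximation of the processes by step functions, and the law of large numbers therefore give

$$\mathbb G_T^*f=\mathbb G_Tf+\sum_j\int\partial_jf(\mathbf u)\,(\mathbb B_j-\mathbb B_j')(u_j)\,dC(\mathbf u)+o_p(1). \tag{B.9}$$

No smoothness of $C$ is used. By the central limit theorem, $\mathbb G_T$ and $\mathbb G_T^*$ have centered Gaussian finite-dimensional limits $\mathbb G$ and $\mathbb G^*$.

Let $\Gamma$ be the covariance form of $\mathbb G^*$ minus that of $\mathbb G$. Let $h=h(u_1)$ be a polynomial with $h(0)=h(1)=0$. The statistic $\mathbb G_T^*h'$ depends only on the first auxiliary sample, and its covariance with $\mathbb B_1'(x)$ is $h(x)$. So (B.9) gives

$$\Gamma(f,h')=-\int h\,\partial_1f\,dC-\int fh'\,dC=-\int\partial_1(hf)\,dC. \tag{B.10}$$

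We use the Feldman–Hájek theorem (Bogachev 1998, Chapters 2 and 6). Two centered Gaussian laws on a countable product of lines are either singular or equivalent. If they are equivalent, the difference of their covariances is a Hilbert–Schmidt form for the inner product given by either covariance.

Apply this to $\mathbb G$ and $\mathbb G^*$ indexed by monomials. If they are singular, the total variation distance between their finite-dimensional marginals increases to 1. Total variation is lower semicontinuous under weak convergence, so $\mathrm{TV}(Q_T,C^{\otimes T})\to1$. It remains to show that equivalence implies $\mathcal I(C)<\infty$.

Let $h_k'$, $k\ge1$, be the nonconstant orthonormal Legendre polynomials on $[0,1]$, and set $h_k(0)=0$. The $h_k'(u_1)$ are centered and orthonormal in $L^2(C)$. Under equivalence, (B.10) gives functions $\rho_k\in L^2(C)$ with
$$-\int\partial_1(h_kf)\,dC=\int f\rho_k\,dC,\qquad\sum_k\int\rho_k^2\,dC<\infty .$$
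By polynomial approximation, the identity extends to $f\in C^1([0,1]^p)$.

The polynomial $h_1$ is a nonzero multiple of $u_1(1-u_1)$. Taking $f=\phi/h_1$ for test functions $\phi$ on the open cube shows that $\partial_1C=\rho\,C$ in the sense of distributions, where $C$ is viewed as a measure and $\rho=\rho_1/h_1$. It follows that $\rho_k=h_k\rho$. Parseval's identity for the indicator of $[0,u]$ gives $\sum_kh_k(u)^2=u(1-u)$. Thus
$$\int u_1(1-u_1)\rho^2\,dC<\infty.$$

The same holds in every direction. All first derivatives of the measure $C$ are then locally finite measures. By mollification and compactness in $BV$, $C$ has a density $c$. It lies in $W^{1,1}_{\rm loc}$, with $\partial_1c=\rho c$. Finally, $(\partial_1\sqrt{c+\epsilon})^2\le\rho^2c/4$, and likewise in the other directions. Letting $\epsilon\downarrow0$ gives $\mathcal I(C)<\infty$. □

**Proof of Theorem 4.** Let $0\le\varphi\le1$ and $\beta=1/(1+768K)$. By (4) and the Cauchy–Schwarz inequality,
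$$\mu(\varphi^*)\le\min\big[1,\{e^{KW}\nu(\varphi^*)\}^{1/2}\big]\le\{e^{KW}\nu(\varphi^*)\}^\beta.$$
Since $K\beta/(1-\beta)=1/768$, Hölder's inequality, (B.1), and Lemma B.1 give $P\Pi_j\varphi\le3T^2(P\varphi)^\beta$. Iterating over $j$ and using $\sum_{i\ge0}\beta^i\le2$ proves (a).

For (b), let $Q_T^0$ be the law of the rearranged sample under $C_0$. By (a), $Q_T^0(Z>x)\le9T^4e^{-bx}$, so $\int e^{bZ/2}dQ_T^0\le10T^4$. The variational inequality for relative entropy gives
$$\frac b2\int Z\,dQ_T\le\mathrm{KL}(Q_T,Q_T^0)+\log(10T^4).$$
By data processing, $\mathrm{KL}(Q_T,Q_T^0)\le T\,\mathrm{KL}(C,C_0)$. □

**Proof of Theorem 5.** Fix a mixture $g_0$ with $r$ components. First suppose that (3) is applied to an iid sample from $g_0$. This step follows the classical argument of Barron and Cover (1991) and Wong and Shen (1995).

Given $g$ with $m$ components, round each weight up to a multiple of $1/T$ and replace each component by a majorant from (A2). This gives $\bar g\ge g$ with $\int\bar g\le1+3m/T$. At most $e^{m(\Lambda-4)}$ functions $\bar g$ arise. Since $H^2(g,\bar g)\le3m/T$, we have $H^2(\bar g,g_0)\ge H^2(g,g_0)/2-3m/T$. Therefore
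$$\int\sqrt{\bar gg_0}=\frac12\Big\{1+\int\bar g-H^2(\bar g,g_0)\Big\}\le1+\frac{3m}T-\frac{H^2(g,g_0)}4 .$$

Apply Markov's inequality to $\prod_t(\bar g/g_0)^{1/2}(\mathbf U_t)$, with error probability $e^{-m(\Lambda-3)-x}$ for each $\bar g$. With probability at least $1-e^{-x}$, all mixtures satisfy
$$\sum_t\log\frac g{g_0}(\mathbf U_t)\le-\frac T2H^2(g,g_0)+2\Lambda m+2x.$$
On this event, the definition of $\hat g$ gives

$$\frac T2H^2(\hat g,g_0)+\gamma(\hat m-r)\le2\Lambda\hat m+2x+1. \tag{B.11}$$

For (a), since $\gamma\ge4\Lambda$, Theorem 4(b) applies with $C_0=g_0$ and
$$Z=\tfrac12\{TH^2(\hat g,g_0)/2+\gamma\hat m/2-\gamma r-1\}.$$
Here $g_0\in\mathcal C(K)$ by Remark 1. As $\log(10T^4)\le\gamma$, the estimator based on $\mathbf U^*$ satisfies
$$E\{TH^2(\hat g,g_0)+\gamma\hat m\}\le4\gamma r+\frac8b\{T\,\mathrm{KL}(C,g_0)+\gamma\}.$$
Combine this with $H^2(C,\hat g)\le2H^2(\hat g,g_0)+2\,\mathrm{KL}(C,g_0)$ and take the infimum over $g_0$.

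For (b), take $g_0$ to be the true density and $x=5b^{-1}\log T$, so that $2x+1\le11\Lambda/b$. By Theorem 4(a), (B.11) holds for the rearranged sample with probability at least $1-9/T$. If $\hat m\ge r+1$, it implies $\gamma\le2\Lambda(r+1)+2x+1$, a contradiction. If $\hat m\le r$ and the list is wrong, it implies $T\Delta^2/2\le\gamma r+2x+1<2\gamma r$, again a contradiction. □
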